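\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1.08in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\sym}{\mathop{\mathbf{sym}}\nolimits}
\newcommand{\hol}{\rho_{\mathrm{hol}}}
\newcommand{\av}[1]{\lVert #1\rVert_{\mathrm{av}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Symmetry-independence in Holomorphic Rounding\\ of a Convex Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A holomorphic $\rho$-rounding of a domain $S\subset\CC^n$ at a point $c\in S$ is an injective holomorphic map $f:S\to\CC^n$ with $f(c)=0$ whose image lies between the Euclidean unit ball $B$ and $\rho B$. We prove that if $S$ is convex and contains no complex affine line, then at every $c\in S$ there is such a map with
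\[
 B\subseteq f(S)\subseteq 36\sqrt n\,B\,.
\]
This is the order of John's bound for centrally symmetric bodies, and it holds with no symmetry assumption and at a prescribed center. For affine maps, Xiong and Freund showed that the worst-case factor for bodies of Minkowski symmetry $\alpha$ has order $\sqrt{n/\alpha}$, even when the center is chosen freely.

Equivalently, the squeezing function of such a domain is at least $1/(36\sqrt n)$ everywhere. The earlier explicit bounds known to us are exponentially small in $n$. The map is built from an exact $D$-optimal design, the logarithms of slack variables, and a Cayley transform.

The order $\sqrt n$ is optimal. Indeed, we show that for the interior of every full-dimensional polytope, the supremum over centers of the best factor is at least $\sqrt n$. For the larger class of $\CC$-convex domains containing no complex affine line we obtain the factor $6n$.
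\end{abstract}

\section{Introduction}

Let $K\subset\RR^d$ be a convex body. An \emph{affine $\rho$-rounding} of $K$ at a point $c$ is an invertible affine map that sends $c$ to the origin and places $K$ between the Euclidean balls of radii $1$ and $\rho$. \citet{John1948} showed that $\rho=d$ can be achieved at a suitable center, and that $\rho=\sqrt d$ can be achieved when $K$ is centrally symmetric. The gap between these factors is governed by the Minkowski symmetry
\[
 \sym(c,K):=\max\{\alpha\ge0:-\alpha(K-c)\subseteq K-c\}\,,\qquad
 \sym(K):=\max_{c\in K}\sym(c,K)\in[\tfrac1d,1]\,.
\]
Settling a conjecture of \citet{BelloniFreund2008}, \citet{XiongFreund2026} proved that the factor $\sqrt{d/\sym(K)}$ can always be achieved; a nonconcentric version is due to \citet{BGG2026}. For each $\alpha\in[\tfrac1d,1]$, Xiong and Freund also construct a polytope of symmetry $\alpha$ whose affine roundings all have factor at least $\sqrt{2d/(3\alpha)}$. Prescribing the center costs more: any affine rounding at $c$ has $\rho\ge1/\sym(c,K)$, which tends to infinity as $c$ approaches the boundary.

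These results raise the question of whether the cost of asymmetry persists under nonlinear changes of variables. Smooth maps make the question trivial, since every open convex set is diffeomorphic to a ball. Holomorphic maps do not. If a convex domain in $\CC^n$ is invariant under multiplication by complex numbers of modulus one, then by the Schwarz lemma holomorphic maps round it at the origin no better than linear maps. In particular, the polydisc still requires the factor $\sqrt n$ \citep{Alexander1978}.

Accordingly, let $S\subset\CC^n$ be a domain and let $B$ be the open Euclidean unit ball of $\CC^n$. A \emph{holomorphic $\rho$-rounding} of $S$ at $c\in S$ is an injective holomorphic map $f:S\to\CC^n$ such that
\begin{equation}\label{eq:rounding}
 f(c)=0\qquad\text{and}\qquad B\subseteq f(S)\subseteq\rho B\,.
\end{equation}
The image $f(S)$ is not required to be convex. We write $\hol(c,S)$ for the infimum of all such $\rho$.

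The reciprocal $1/\hol(c,S)$ is known in several complex variables as the \emph{squeezing function} \citep{DengGuanZhang2012}. It originates in the work of \citet{LiuSunYau2004} and \citet{Yeung2009}, where a positive lower bound on it is used to compare the Carath\'eodory, Kobayashi, Bergman and K\"ahler--Einstein metrics of a domain.

For bounded convex domains, $\hol(c,S)$ is bounded uniformly in $c$ \citep{Frankel1991,KimZhang2016}. \citet{NikolovAndreev2017} proved a bound depending only on $n$ for the larger class of $\CC$-convex domains without complex lines. The best explicit bounds that we know, for both classes, are those of \citet{BharaliNikolov2024}, and they grow exponentially in $n$. Our main result shows that for convex domains the worst case has the same order as in John's theorem for symmetric bodies.

\begin{theorem}\label{thm:main}
Let $S\subset\CC^n$ be a convex domain that contains no complex affine line, and let $c\in S$. Then there is an injective holomorphic map $f:S\to\CC^n$ with $f(c)=0$ and
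\[
 B\subseteq f(S)\subseteq36\sqrt n\,B\,.
\]
\end{theorem}

The theorem applies to the interior of every convex body in $\RR^{2n}=\CC^n$, and to the tube $\operatorname{int}K+i\RR^n$ over every convex body $K\subset\RR^n$. For example, a simplex in $\RR^{2n}$ needs the affine factor $2n$ at its best center, but it has a holomorphic $36\sqrt n$-rounding at every interior point.

The proof starts from the way in which symmetry enters the argument of \citet{XiongFreund2026}. They sum the scalar inequality $(1-t)(1+\alpha t)\ge0$, valid on $[-\tfrac1\alpha,1]$, against the weights of an optimal design. We sum instead the inequality
\begin{equation}\label{eq:scalar}
 |\log(1-\zeta)|^2<\re\bigl(\log^2(1-\zeta)\bigr)+\frac{\pi^2}{2}\,,
\end{equation}
which is valid on the whole half-plane $\re\zeta<1$ and so requires no symmetry. This gives a well-conditioned embedding into a ball, but the ball has one dimension too many. To remove the extra dimension we use a design with only about $4n/3$ points. The polyhedron defined by so few inequalities contains many real lines, and along one of them a complex variable can be eliminated at constant cost.

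In Section~\ref{sec:model} we construct the nonlinear map on a model polyhedron. In Section~\ref{sec:main} we place a general convex domain inside such a polyhedron and prove Theorem~\ref{thm:main}. In Section~\ref{sec:cconvex} we give a simpler argument that yields the factor $6n$ for $\CC$-convex domains without complex lines. In Section~\ref{sec:sharp} we show that Theorem~\ref{thm:main} is tight up to the constant, at suitable centers, for every polytope. We also show there that $\hol(c,S)$ can be large even when the symmetrization of $S$ at $c$ is nearly a ball. Thus it is the worst-case bound that is independent of symmetry; an individual domain cannot simply be replaced by its symmetrization.

\paragraph{Notation.}
A domain is a nonempty connected open set, and $\DD$ is the open unit disc. We write $e$ for the all-ones vector, $e_j$ for the $j$th coordinate vector, and $M^\top$ and $M^*$ for the transpose and the conjugate transpose of $M$. For $x\in\CC^m$ we use the averaged norm $\av{x}:=\lVert x\rVert_2/\sqrt m$. Logarithms are principal branches. We use the standard fact that an injective holomorphic map from a domain in $\CC^n$ to $\CC^n$ has an open image and a holomorphic inverse.

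\section{Holomorphic rounding of a model polyhedron}\label{sec:model}

Let $L$ be a complex subspace of $\CC^m$. Equip $X:=\CC\times L$ with the Hermitian norm
\[
 \lVert(\xi,x)\rVert^2:=|\xi|^2+\av{x}^2\,,
\]
and let $B_X$ be its open unit ball. Our model polyhedron is
\begin{equation}\label{eq:model}
 D:=\{(\xi,x)\in X:\ \re\xi<1,\ \ \re x_i<1\text{ for }i=1,\ldots,m\}\,.
\end{equation}
Its one special feature is that $\xi$ occurs in a single constraint, which involves no other variable. The goal of this section is the following lemma.

\begin{lemma}\label{lem:model}
There is an injective holomorphic map $F:D\to B_X$ with $F(0)=0$ such that
\[
 F(RB_X)\supseteq\frac R6\,B_X
 \qquad\text{whenever}\qquad
 0<R\le\min\Bigl\{\frac18,\frac1{5\sqrt m}\Bigr\}\,.
\]
\end{lemma}

The map is explicit. Put $\lambda(\zeta):=-\log(1-\zeta)$ for $\re\zeta<1$, and let $\lambda$ act on vectors coordinatewise. Let $P$ be the orthogonal projector of $\CC^m$ onto $L$, and define
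\[
 g(x):=P\lambda(x)\,,\qquad h(x):=\frac1m\sum_{i=1}^m\lambda(x_i)^2\,.
\]
Both are holomorphic, because $P$ is complex-linear. We will take $F:=C\circ\Phi$, where
\begin{equation}\label{eq:maps}
 \Phi(\xi,x):=\Bigl(\xi-\frac{h(x)}8,\ g(x)\Bigr)\,,\qquad
 C(\eta,\gamma):=\frac{(\eta,\gamma)}{4-\eta}\,.
\end{equation}

\begin{remark}[Connection with entropy]
Suppose that $L$ is closed under complex conjugation. On the real points of $L$, the map $g$ is then the gradient of $\sum_i(s_i\log s_i-s_i)$, where $s_i=1-x_i$ are the slacks, and it is injective there by strict convexity. Lemma~\ref{lem:injective} shows that the underlying monotonicity persists at complex points.
\end{remark}

\subsection{Injectivity}

The next proof is a vector form of the Noshiro--Warschawski criterion for univalence \citep[see][Chapter~2]{Duren1983}.

\begin{lemma}\label{lem:injective}
The map $\Phi$ is injective on $D$.
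\end{lemma}

\begin{proof}
Let $(\xi,x),(\xi',x')\in D$, and suppose that $u:=x-x'\ne0$. Since $u\in L$, we have $u^*P=u^*$, and therefore
\[
 u^*\bigl(g(x)-g(x')\bigr)
 =\sum_{i=1}^m\overline{u_i}\bigl(\lambda(x_i)-\lambda(x_i')\bigr)
 =\sum_{i=1}^m|u_i|^2\int_0^1\frac{ds}{1-x_i'-su_i}\,.
\]
Each denominator has positive real part, hence so does each integral. It follows that $g(x)\ne g(x')$. Consequently $\Phi(\xi,x)=\Phi(\xi',x')$ forces $x=x'$, and the first coordinate then gives $\xi=\xi'$.
\end{proof}

\subsection{Outer and inner containments}

\begin{lemma}\label{lem:outer}
The image $\Phi(D)$ is contained in the paraboloid
\[
 \Sigma:=\{(\eta,\gamma)\in X:\ 8\re\eta+\av{\gamma}^2<16\}\,.
\]
\end{lemma}

\begin{proof}
Every complex number $w$ satisfies $|w|^2=\re(w^2)+2(\im w)^2$, and $|\im\lambda(\zeta)|<\pi/2$ when $\re\zeta<1$. This proves \eqref{eq:scalar}. Averaging \eqref{eq:scalar} over the coordinates of $x$ gives
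\[
 \av{g(x)}^2\le\av{\lambda(x)}^2<\re h(x)+5\,.
\]
Hence for $(\eta,\gamma)=\Phi(\xi,x)$ we obtain
\[
 8\re\eta+\av{\gamma}^2=8\re\xi-\re h(x)+\av{g(x)}^2<13\,.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:inner}
If $0<R\le\min\{\tfrac18,\tfrac1{5\sqrt m}\}$, then $RB_X\subseteq D$ and $\Phi(RB_X)\supseteq\tfrac7{10}RB_X$.
\end{lemma}

\begin{proof}
Let $(\xi,x)\in RB_X$. Then $|\xi|<\tfrac18$ and $|x_i|\le\sqrt m\,\av{x}<\tfrac15$, so $(\xi,x)\in D$. For $|\zeta|\le\tfrac15$, the formula $\lambda'(\zeta)=1/(1-\zeta)$ gives
\[
 |\lambda'(\zeta)|\le\tfrac54\,,\qquad|\lambda'(\zeta)-1|\le\tfrac14\,,\qquad|\lambda(\zeta)|\le\tfrac54|\zeta|\,.
\]
The derivative of $\Psi:=\Phi-\mathrm{id}$ at $(\xi,x)$ sends $(\dot\xi,\dot x)\in X$ to
\[
 \Bigl(-\frac1{4m}\sum_{i=1}^m\lambda(x_i)\lambda'(x_i)\dot x_i\,,\ \ P\bigl((\lambda'(x_i)-1)\dot x_i\bigr)_{i=1}^m\Bigr)\,,
\]
where we used $P\dot x=\dot x$. By the Cauchy--Schwarz inequality and $R\le\tfrac18$, the first component has modulus at most $\tfrac{25}{64}\av{x}\av{\dot x}\le\tfrac1{20}\av{\dot x}$. The second has averaged norm at most $\tfrac14\av{\dot x}$. Thus $\Psi$ is $\tfrac3{10}$-Lipschitz on $RB_X$, and $\Psi(0)=0$.

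Now let $\lVert q\rVert<\tfrac7{10}R$. The map $p\mapsto q-\Psi(p)$ is a contraction of the closed ball of radius $\tfrac{10}7\lVert q\rVert<R$ into itself. Its fixed point satisfies $\Phi(p)=q$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:model}}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
The identity
\[
 |4-\eta|^2-\lVert(\eta,\gamma)\rVert^2=16-8\re\eta-\av{\gamma}^2
\]
shows that the Cayley transform $C$ in \eqref{eq:maps} maps $\Sigma$ biholomorphically onto $B_X$. Its inverse sends $q=(\omega,w)$ to $4q/(1+\omega)$. By Lemmas~\ref{lem:injective} and~\ref{lem:outer}, the map $F=C\circ\Phi$ is holomorphic and injective from $D$ to $B_X$, and $F(0)=0$.

If $\lVert q\rVert<R/6$, then $|\omega|<\tfrac1{48}$, and so
\[
 \lVert C^{-1}(q)\rVert<\frac{48}{47}\cdot\frac{4R}6<\frac7{10}R\,.
\]
Lemma~\ref{lem:inner} now gives $q\in F(RB_X)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

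Throughout this section $S\subset\CC^n$ is a convex domain that contains the origin and no complex affine line. The following lemma reduces Theorem~\ref{thm:main} to Lemma~\ref{lem:model}.

\begin{lemma}\label{lem:position}
Let $n\ge2$ and $m:=\lfloor(4n-2)/3\rfloor$. There are a complex subspace $L\subset\CC^m$ of dimension $n-1$ and a complex-linear isomorphism $T:\CC^n\to X=\CC\times L$ such that, with $D$ as in \eqref{eq:model},
\[
 \frac1{6\sqrt n}\,B_X\subseteq T(S)\subseteq D\,.
\]
\end{lemma}

This value of $m$ satisfies
\begin{equation}\label{eq:m}
 m\ge n\qquad\text{and}\qquad4n-4\le3m\le4n-2\,.
\end{equation}
We describe $S$ through its polar set and an associated norm:
\begin{equation}\label{eq:polar}
 A:=\{a\in\CC^n:\ \re(a^\top z)\le1\text{ for all }z\in S\}\,,\qquad
 N(z):=\max_{a\in A}|a^\top z|\,.
\end{equation}
The set $A$ is compact because $0$ is an interior point of $S$. Every real-linear functional on $\CC^n$ has the form $z\mapsto\re(a^\top z)$. Since $S$ is open and convex, the separation theorem gives
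\[
 S=\{z:\ \re(a^\top z)<1\text{ for all }a\in A\}\,.
\]
It follows that
\begin{equation}\label{eq:kernel}
 W:=\{z:\ \zeta z\in S\text{ whenever }|\zeta|\le1\}=\{z:\ N(z)<1\}\,.
\end{equation}
We call $W\subseteq S$ the \emph{symmetrization} of $S$ at the origin. If $N(z)=0$, then $\CC z\subseteq S$ and hence $z=0$. So $N$ is indeed a norm, and $A$ spans $\CC^n$ over $\CC$.

\subsection{An exact \texorpdfstring{$D$}{D}-optimal design}

Choose $a_1,\ldots,a_m\in A$, with repetitions allowed, so that the matrix $H\in\CC^{m\times n}$ with rows $a_i^\top$ maximizes $\det(H^*H)$. The maximum exists and is positive, so $H$ has rank $n$. The estimate on $\tau$ in the next proof is an $m$-point form of the theorem of \citet{KieferWolfowitz1960}. It is known from the theory of maximum-volume submatrices \citep[see][]{MikhalevOseledets2018}, and we include its short proof.

\begin{lemma}\label{lem:design}
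For every $z\in\CC^n$ we have $N(z)\le2\sqrt n\,\av{Hz}$.
\end{lemma}

\begin{proof}
Fix $a\in A$, and put $G:=H^*H$ and $\tau:=a^\top G^{-1}\overline a$. Let $\widehat H$ be $H$ with the row $a^\top$ appended. Then $\det(\widehat H^*\widehat H)=\det(G+\overline aa^\top)=(1+\tau)\det G$.

Let $\widehat H_j$ be $\widehat H$ with row $j$ deleted. By the Cauchy--Binet formula, $\det(M^*M)$ is the sum of the squared moduli of the $n\times n$ minors of $M$. Each such minor of $\widehat H$ occurs in exactly $m+1-n$ of the matrices $\widehat H_j$. The optimality of $H$ therefore gives
\[
 (m+1-n)(1+\tau)\det G=\sum_{j=1}^{m+1}\det(\widehat H_j^*\widehat H_j)\le(m+1)\det G\,,
\]
that is, $\tau\le n/(m+1-n)$. By the Cauchy--Schwarz inequality,
\[
 |a^\top z|^2\le\tau\,z^*Gz\le\frac{nm}{m+1-n}\av{Hz}^2\le4n\av{Hz}^2\,,
\]
where the last step uses $3m\ge4n-4$.
\end{proof}

\subsection{Elimination of one variable}

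Let $E:=H\CC^n\subseteq\CC^m$. Because $m$ is well below $2n$, this subspace contains a real vector with many large coordinates.

\begin{lemma}\label{lem:flat}
There is a real vector $t\in E\cap[-1,1]^m$ with $e^\top t=0$ and $\av{t}^2\ge\tfrac12$.
\end{lemma}

\begin{proof}
The space $E$ has real dimension $2n$. The space $V:=\{t\in E\cap\RR^m:e^\top t=0\}$ is cut out of it by $m+1$ real equations. By \eqref{eq:m}, $\dim_\RR V\ge2n-m-1\ge m/2$. Let $t$ be a vertex of the polytope $V\cap[-1,1]^m$. At least $\dim_\RR V$ of the bound constraints are active at $t$, so at least $m/2$ coordinates of $t$ equal $\pm1$.
\end{proof}

Fix such a $t$, and define
\[
 \theta:=\av{t}^2\in[\tfrac12,1]\,,\qquad
 \beta:=\frac\theta{1+\theta}\ge\frac13\,,\qquad
 \Pi:=\frac1{1+\theta}\Bigl(\theta I_m+\frac{ee^\top-tt^\top}m\Bigr)\,.
\]
The entries of $\Pi$ are nonnegative, because $t_it_j\le1$. Since $e^\top t=0$, we also have
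\begin{equation}\label{eq:Pi}
 \Pi e=e\,,\qquad\Pi t=0\,,\qquad\Pi y'=\beta y'\quad\text{if }e^\top y'=t^\top y'=0\,.
\end{equation}
Thus $\Pi$ forms convex combinations of the inequalities $\re y_i<1$ that eliminate the direction $t$, as in Fourier--Motzkin elimination. On the orthogonal complement of $t$ it contracts by a factor of at most $3$.

\subsection{Proofs of Lemma~\ref{lem:position} and Theorem~\ref{thm:main}}

\begin{proof}[Proof of Lemma~\ref{lem:position}]
Let $L:=\Pi E$. By \eqref{eq:Pi}, the kernel of $\Pi$ on $\CC^m$ is the line $\CC t$, which lies in $E$. Hence $L$ has dimension $n-1$. For $z\in\CC^n$ put $y:=Hz$ and
\[
 Tz:=(\xi,x):=\Bigl(\frac{(e+t)^\top y}m,\ \Pi y\Bigr)\,.
\]
The vector $(e+t)/m$ and each row of $\Pi$ have nonnegative entries that sum to one. If $z\in S$, then $\re y_i<1$ for all $i$, and so $\re\xi<1$ and $\re x_i<1$ for all $i$. This proves that $T(S)\subseteq D$.

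For arbitrary $z$, write $y=\mu e+\sigma t+y'$ with $\mu,\sigma\in\CC$ and $e^\top y'=t^\top y'=0$. The three terms are orthogonal because $e$ and $t$ are real. We have $\xi=\mu+\theta\sigma$ and $x=\mu e+\beta y'$. Using $\theta\ge\tfrac12$ and $\beta\ge\tfrac13$, we obtain
\begin{align*}
 \av{y}^2&=|\mu|^2+\frac{|\xi-\mu|^2}\theta+\av{y'}^2\\
 &\le5|\mu|^2+4|\xi|^2+9\beta^2\av{y'}^2
 \le9\bigl(|\xi|^2+\av{x}^2\bigr)\,.
\end{align*}
Together with Lemma~\ref{lem:design}, this yields $N(z)\le6\sqrt n\,\lVert Tz\rVert$. In particular $T$ is injective, and it is onto because $\dim X=n$. Finally, $\lVert Tz\rVert<1/(6\sqrt n)$ implies $N(z)<1$, and then $z\in S$ by \eqref{eq:kernel}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $n=1$ the Riemann mapping theorem gives the factor $1$. Let $n\ge2$, and translate $c$ to the origin. Take $L$ and $T$ from Lemma~\ref{lem:position}, and $F$ from Lemma~\ref{lem:model}. The radius $R:=1/(6\sqrt n)$ is at most $\tfrac18$ because $n\ge2$, and at most $1/(5\sqrt m)$ because $m\le4n/3$. Hence $F\circ T$ is injective and holomorphic on $S$, vanishes at the origin, and satisfies
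\[
 \frac1{36\sqrt n}\,B_X\subseteq F(RB_X)\subseteq F(T(S))\subseteq B_X\,.
\]
Let $U:X\to\CC^n$ be a complex-linear isometry. Then $f:=36\sqrt n\;U\circ F\circ T$ is the required map.
\end{proof}

\section{Rounding of a \texorpdfstring{$\CC$}{C}-convex domain}\label{sec:cconvex}

A domain $S\subset\CC^n$ is \emph{$\CC$-convex} if each of its nonempty intersections with a complex affine line is connected and simply connected. Every convex domain is $\CC$-convex. We use two properties of $\CC$-convex domains \citep[Section~2.3]{APS2004}:
\begin{enumerate}
\item[(a)] every point outside $S$ lies on a complex affine hyperplane disjoint from $S$;
\item[(b)] the image of $S$ under a nonzero complex-linear functional is a simply connected domain.
\end{enumerate}
The images in (b) need not lie in half-planes, so Lemma~\ref{lem:injective} does not apply. One can still apply a Riemann map in each of $n$ coordinates, as \citet{NikolovAndreev2017} and \citet{BharaliNikolov2024} do. Choosing these coordinates by maximizing a determinant, as in Auerbach's lemma, makes the resulting factor linear in $n$.

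\begin{theorem}\label{thm:cconvex}
Let $S\subset\CC^n$ be a $\CC$-convex domain that contains no complex affine line. Then $S$ has a holomorphic $6n$-rounding at each of its points.
\end{theorem}

\begin{proof}
Translate the point to the origin, and let $A':=\{a:\ a^\top z\ne1\text{ for all }z\in S\}$. This set is bounded because $S$ contains a ball about $0$. It is closed because, if $a^\top z=1$ with $z\in S$, then $z/(b^\top z)\in S$ for all $b$ near $a$. By (a),
\[
 S=\{z:\ a^\top z\ne1\text{ for all }a\in A'\}\,.
\]
Since $S$ contains no complex line, $A'$ spans $\CC^n$.

Choose $a_1,\ldots,a_n\in A'$ to maximize $|\det(a_1,\ldots,a_n)|$, and use the coordinates $y_j:=a_j^\top z$. By Cramer's rule, every $a\in A'$ is a combination of the $a_j$ with coefficients of modulus at most one. In these coordinates we therefore have
\[
 \{y:\ \lVert y\rVert_1<1\}\subseteq S\subseteq\Omega_1\times\cdots\times\Omega_n\,,
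\]
where $\Omega_j$ is the image of $S$ under the $j$th coordinate. Each $\Omega_j$ omits the point $1$, and it is simply connected by (b).

Let $\psi_j:\DD\to\Omega_j$ be a Riemann map with $\psi_j(0)=0$. The Koebe one-quarter theorem gives $|\psi_j'(0)|\le4$, and the growth theorem then gives $|\psi_j(\zeta)|\le4|\zeta|/(1-|\zeta|)^2$ \citep[Chapter~2]{Duren1983}. The map $f_0(y):=(\psi_j^{-1}(y_j))_{j=1}^n$ sends $S$ injectively into $\DD^n\subseteq\sqrt n\,B$. If $\lVert w\rVert_2<1/(6\sqrt n)$, then $\lVert w\rVert_1<\tfrac16$, and
\[
 \sum_{j=1}^n|\psi_j(w_j)|\le\frac{4\lVert w\rVert_1}{(5/6)^2}<\frac{24}{25}\,.
\]
Hence $w\in f_0(S)$, and $6\sqrt n\,f_0$ is the required rounding.
\end{proof}

We do not know whether the order $\sqrt n$ can be achieved for all domains in this larger class.

\section{Sharpness of the dimension-dependence in holomorphic rounding}\label{sec:sharp}

The polydisc shows that the order in Theorem~\ref{thm:main} cannot be improved. In this section we show that every polytope does so as well.

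\begin{theorem}\label{thm:polytope}
If $S$ is the interior of a full-dimensional polytope in $\CC^n=\RR^{2n}$, then
\[
 \sqrt n\le\sup_{c\in S}\hol(c,S)\le36\sqrt n\,.
\]
\end{theorem}

In particular this applies to the polytopes of \citet[Theorem~5.1]{XiongFreund2026}. For every $\alpha\in[\tfrac1{2n},1]$ we thus have a body of symmetry $\alpha$ whose affine factor is at least $\sqrt{4n/(3\alpha)}$ at every center, while the supremum of its holomorphic factors has order $\sqrt n$.

The symmetrization $W$ in \eqref{eq:kernel} has a linear $\sqrt n$-rounding, by the complex form of John's theorem. One might therefore expect Theorem~\ref{thm:main} to follow from a bound on $\hol(0,S)$ by a constant multiple of the rounding factor of $W$. Our second result shows that there is no such bound.

\begin{theorem}\label{thm:example}
Let $S:=\{z\in\CC^n:\ \sum_{j=1}^n\max\{\re z_j,0\}^2<1\}$. This is a convex domain with no complex affine line, and its symmetrization at the origin satisfies $B\subseteq W\subseteq2B$. Nevertheless,
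\[
 \hol(0,S)\ge\tfrac14\,n^{1/6}\,.
\]
\end{theorem}

Both proofs rest on the following standard consequences of the Schwarz lemma and Parseval's identity.

\begin{lemma}\label{lem:tools}
Let $f$ be a holomorphic $\rho$-rounding at $0$ of a domain $S\subseteq\{z:\ \re z_j<1\text{ for all }j\}$.
\begin{enumerate}
\item[(i)] For every $j$ we have $\lVert f'(0)e_j\rVert_2\ge\tfrac12$.
\item[(ii)] Let $\chi:\DD\to\CC$ be holomorphic, with $\chi(0)=0$ and $\chi(\DD)^n\subseteq S$. Write $f(\chi(\zeta)e_j)=\sum_{k\ge1}b_{jk}\zeta^k$. Then $\sum_{j,k}\lVert b_{jk}\rVert_2^2\le\rho^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $u$ be the unit vector in the direction of $f'(0)e_j$. The function $\psi(\zeta):=e_j^\top f^{-1}(\zeta u)$ is holomorphic on $\DD$, with $\psi(0)=0$ and $\re\psi<1$. The Schwarz lemma applied to $\psi/(2-\psi)$ gives $|\psi'(0)|\le2$. Since $\psi'(0)=1/\lVert f'(0)e_j\rVert_2$, the claim follows.

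For (ii), the map $w\mapsto f(\chi(w_1),\ldots,\chi(w_n))$ has norm at most $\rho$ on $\DD^n$. Parseval's identity on tori of radius tending to $1$ shows that the squared norms of its Taylor coefficients sum to at most $\rho^2$. The $b_{jk}$ are its coefficients at the distinct monomials $w_j^k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:polytope}}

We first show that, seen from a suitable center, a polytope is close to a product of $n$ half-planes.

\begin{lemma}\label{lem:flag}
Let $S$ be the interior of a full-dimensional polytope in $\CC^n$, and let $Z$ be a compact subset of $Y:=\{w\in\CC^n:\ \re w_j<1\text{ for all }j\}$. There are a point $c\in S$ and a complex-affine isomorphism $\varphi$ with $\varphi(c)=0$ and $Z\subseteq\varphi(S)\subseteq Y$.
\end{lemma}

\begin{proof}
Write $S=\{z:\ s_i(z)>0\text{ for all }i\}$, with one slack function $s_i(z)=s_i(0)-\re(a_i^\top z)$ for each facet. Choose faces $\Gamma_0\subset\Gamma_1\subset\cdots\subset\Gamma_{2n}=\overline S$ with $\dim_\RR\Gamma_k=k$, and choose $p_k$ in the relative interior of $\Gamma_k$. Define the \emph{level} of $s_i$ to be the least $k$ with $s_i(p_k)>0$, and rescale $s_i$ so that this value is $1$.

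For each $k\ge1$ some facet contains $\Gamma_{k-1}$ but not $\Gamma_k$. Its slack function has level $k$; denote it by $\sigma_k(z)=\sigma_k(0)-\re(v_k^\top z)$. Put $\sigma_0:=1$ and $v_0:=0$. The matrix $(\sigma_k(p_l))_{k,l}$ is triangular with unit diagonal, so $\sigma_0,\ldots,\sigma_{2n}$ form a basis of the real affine functions. If $s_i$ has level $k$, then evaluating successively at $p_0,\ldots,p_k$ shows that $s_i-\sigma_k$ is a combination of the $\sigma_l$ with $l>k$.

Let $J$ be the set of indices $k$ such that $v_k$ is not in the complex span of $\{v_l:l>k\}$. The vectors $v_k$ with $k\in J$ form a complex basis of $\CC^n$. If $s_i$ has level $k$, then
\begin{equation}\label{eq:triangular}
 a_i=\kappa_kv_k+\sum_{l\in J,\ l>k}\mu_{il}v_l
\end{equation}
for some $\mu_{il}\in\CC$, where $\kappa_k=1$ for $k\in J$ and $\kappa_k=0$ otherwise.

For $\varepsilon>0$ let $c:=\sum_k\varepsilon^kp_k\big/\sum_k\varepsilon^k$, which lies in $S$. If $s_i$ has level $k$, then $s_i(c)=\varepsilon^k(1+O(\varepsilon))$. Define $\varphi(z):=(w_k)_{k\in J}$ by $w_k:=v_k^\top(z-c)/\sigma_k(c)$. For $k\in J$ the constraint $\sigma_k(z)>0$ reads $\re w_k<1$, so $\varphi(S)\subseteq Y$.

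The constraint $s_i(z)>0$ says that $a_i^\top(z-c)/s_i(c)$ has real part less than $1$. Let $k$ be its level. By \eqref{eq:triangular}, as $\varepsilon\to0$ this linear form in $w$ converges to $w_k$ if $k\in J$, and to $0$ otherwise. There are finitely many constraints, so for small $\varepsilon$ all of them hold throughout $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polytope}]
The upper bound is Theorem~\ref{thm:main}. For the lower bound, fix $0<r<1$ and put $\chi(\zeta):=2r\zeta/(1+r\zeta)$. The closure of $\chi(\DD)$ is a compact subset of the half-plane $\re w<1$. By Lemma~\ref{lem:flag}, there are $c\in S$ and $\varphi$ with $\varphi(c)=0$ and $\chi(\DD)^n\subseteq\varphi(S)\subseteq Y$.

Let $f$ be a holomorphic $\rho$-rounding of $\varphi(S)$ at $0$. In Lemma~\ref{lem:tools} we have $b_{j1}=2rf'(0)e_j$, so part (i) gives $\lVert b_{j1}\rVert_2\ge r$. Part (ii) then gives $\rho^2\ge nr^2$. Hence $\hol(c,S)=\hol(0,\varphi(S))\ge r\sqrt n$, and we let $r$ tend to $1$.
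\end{proof}

\subsection{Proof of Theorem~\ref{thm:example}}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
The set $S$ is open and convex. It lies in $\{z:\ \re z_j<1\text{ for all }j\}$, so it contains no complex affine line. It contains $B$, so $B\subseteq W$. If $z\in W$, then adding the defining inequalities at the four points $\pm z,\pm iz$ gives $\lVert z\rVert_2^2<4$.

Let $f$ be a holomorphic $\rho$-rounding of $S$ at $0$. Put $\tau:=1/(8\rho)\le\tfrac18$ and $\delta:=1/\sqrt n$. The map $\zeta\mapsto f(\zeta e_j)$ has norm at most $\rho$ on $\DD$, so its Taylor coefficients have norm at most $\rho$. By Lemma~\ref{lem:tools}(i),
\begin{equation}\label{eq:value}
 \lVert f(-\tau e_j)\rVert_2\ge\frac\tau2-\frac{\rho\tau^2}{1-\tau}\ge\frac\tau4\,.
\end{equation}

The function $\chi(\zeta):=2\delta\zeta/(1+\zeta)$ maps $\DD$ onto the half-plane $\re w<\delta$, so $\chi(\DD)^n\subseteq S$. It takes the value $-\tau$ at $\zeta_0:=-\tau/(\tau+2\delta)$. With $b_{jk}$ as in Lemma~\ref{lem:tools}(ii), inequality \eqref{eq:value} and the Cauchy--Schwarz inequality give
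\[
 \frac{\tau^2}{16}\le\Bigl\lVert\sum_{k\ge1}b_{jk}\zeta_0^k\Bigr\rVert_2^2
 \le\frac{\zeta_0^2}{1-\zeta_0^2}\sum_{k\ge1}\lVert b_{jk}\rVert_2^2
 =\frac{\tau^2}{4\delta(\tau+\delta)}\sum_{k\ge1}\lVert b_{jk}\rVert_2^2\,.
\]
Thus $\sum_k\lVert b_{jk}\rVert_2^2\ge\delta\tau/4$ for every $j$. Summing over $j$ and applying Lemma~\ref{lem:tools}(ii), we obtain
\[
 \rho^2\ge\frac{n\delta\tau}4=\frac{\sqrt n}{32\rho}\,.
\]
Therefore $\rho\ge(\sqrt n/32)^{1/3}\ge\tfrac14n^{1/6}$.
\end{proof}

\end{document}
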